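\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{A globally convergent Newton-type method for degenerate bilevel programs with linear lower level problem, with application to toll optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bilevel programs in which the leader chooses the cost vector of a linear program. Mefo Kue, Raasch and Zemkoho proved fast convergence of a semismooth Newton method for a penalized reformulation, assuming that a generalized Jacobian is nonsingular. We give a deterministic method for the bilevel program itself, each step of which needs polynomially many linear and convex quadratic programs. From any feasible starting point, and without a constraint qualification, all its accumulation points are Bouligand stationary. Convergence is superlinear or quadratic under a strictly weaker assumption, which involves the objective function on a single cell of the feasible set. For quadratic objective functions with a bounded level set, the method is finite. In particular, it improves any given tolls in a network to locally optimal ones, a task that we show to be PLS-complete.
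\end{abstract}

\section{Introduction}

In a bilevel program, a leader selects a vector $x$ and a follower replies with a solution $y$ of an optimization problem that depends on $x$. This paper deals with the optimistic problem
\begin{equation}\label{P}
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad Dx\le d,\quad y\in\Psi(x):=\Argmin_y\{x^\top y\mid Ay\le b\},
\end{equation}
where $x,y\in\R^n$, $d\in\R^m$ and $b\in\R^l$. Its best known instance is the toll-setting problem of Labb\'e, Marcotte and Savard \cite{LMS}. The feasible set $\Omega$ of \eqref{P} is a union of polyhedra, exponentially many of which can meet at one point. A feasible point is \emph{B-stationary} (Bouligand stationary) if $F$ has a nonnegative derivative there in every direction tangent to $\Omega$.

Mefo Kue, Raasch and Zemkoho \cite{MRZ} penalize the complementarity conditions in the Karush-Kuhn-Tucker (KKT) reformulation of \eqref{P} and write the optimality conditions of the resulting problem as an equation $\Phi^{\alpha,t}(u)=0$. Their main result \cite[Theorem 4.3]{MRZ} gives superlinear or quadratic convergence of a semismooth Newton method to a zero $\bar u$ at which all elements of $\partial\Phi^{\alpha,t}(\bar u)$ are nonsingular. This result has two limitations. A zero of $\Phi^{\alpha,t}$ need not be feasible for \eqref{P}. Moreover, at a zero that is feasible for the KKT reformulation, the assumption forces strict complementarity and linear independence in the lower level problem (Proposition \ref{compare}). It therefore fails for the toll model of \cite{MRZ}, in which equations are written as pairs of inequalities.

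Our main result, Theorem \ref{main}, removes both limitations by means of a different Newton-type method. For arbitrary data $A,b,D,d$ and any feasible starting point with a bounded level set, the method has the following properties.
\begin{itemize}
\item Every accumulation point is feasible and B-stationary for \eqref{P}. One step solves $O(l(m+l))$ linear or convex quadratic programs and a Newton system of order at most $n$.
\item The whole sequence converges at the rates of \cite{MRZ} if the Hessian of $F$, restricted to the cell of $\Omega$ that contains an accumulation point, is nonsingular. An error bound on that cell also suffices, so solutions need not be isolated. Nothing is assumed about directions leaving the cell.
\item For every quadratic $F$, the method stops after finitely many steps. For almost every linear perturbation of a smooth $F$, it stops at, or converges quadratically to, a strict local minimizer.
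\end{itemize}

The closest results concern mathematical programs with complementarity constraints (MPCCs), a larger class that contains the KKT reformulation. Izmailov and Solodov \cite{IS}, Harder, Mehlitz and Wachsmuth \cite{HMW} and, recently, Nurkanovi\'c \cite{N} prove fast local convergence under a second-order condition together with MPCC-LICQ or a somewhat weaker condition involving the multipliers. For \eqref{P}, their assumptions imply ours (Remark \ref{others}). Guo, Lin and Ye \cite{GLY} use an error bound for a full stationarity system instead. Concerning global convergence, the active-set method of Fukushima and Tseng \cite{FT} relies on uniform linear independence, and the method of Nurkanovi\'c and Leyffer \cite{NL} on MPCC-MFCQ and on subproblems with complementarity constraints. For linear and quadratic objective functions, Hu, Liu, Zeng and Zhang \cite{HLZZ} obtain B-stationarity almost surely, using linear programs on randomly drawn branches; the probability of drawing a given branch can be exponentially small. For \eqref{P} itself, Dempe and Franke \cite{DF} give an algorithm based on the value function. We know of no earlier method for \eqref{P} that combines polynomially many convex subproblems per step, B-stationarity of all accumulation points and a Newton rate, without a constraint qualification.

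Several of our tools are borrowed. Optimality conditions that can be checked in polynomial time were obtained for a closely related model by Dempe and Lohse \cite{DL}, whereas checking local optimality is NP-hard for general linear bilevel programs \cite{VSJ}. Trying descent steps from nearby lower-dimensional pieces follows \cite{FT,OGA}, identifying active sets by thresholds follows \cite{FFK}, and tentative Newton steps with a fallback point are the watchdog idea of \cite{CPLP}. The regularized Newton step and its analysis under an error bound are due to Yamashita and Fukushima \cite{YF}. What we add is a multiplier-free description of the cells of $\Omega$, and acceptance tests under which the correct cell is identified without an error bound for the stationarity conditions.

After some preliminaries, Section \ref{cells} describes $\Omega$, and Section \ref{newton} presents the method and its analysis. Section \ref{toll} treats the toll-setting problem, and shows that finite termination cannot be strengthened to polynomial running time unless all problems in PLS can be solved in polynomial time. The paper is theoretical, and all subproblems are assumed to be solved exactly.

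\section{Preliminaries}

We write $w=(x,y)$ and assume throughout that $\Omega\neq\emptyset$ and that $F$ has a locally Lipschitz continuous gradient on $\R^{2n}$. Norms are Euclidean, $\proj_C$ is the projection onto $C$, $M^\dagger$ is the Moore--Penrose inverse of $M$, and $A_J$ consists of the rows of $A$ indexed by $J$.

Clarke's generalized Jacobian $\partial\nabla F(w)$ is the convex hull of all limits of Hessians $\nabla^2F(w^k)$ with $w^k\to w$. It is a nonempty compact set of symmetric matrices, and it is upper semicontinuous in $w$ \cite{C}. If $\nabla F$ is semismooth at $\bar w$ \cite{QS}, then
\begin{equation}\label{ss}
\nabla F(\bar w+h)-\nabla F(\bar w)-Hh=o(\|h\|)\quad\text{for } H\in\partial\nabla F(\bar w+h),\ h\to0.
\end{equation}
If it is strongly semismooth, the remainder is $O(\|h\|^2)$. The first property holds if $F\in C^2$, and the second if in addition $\nabla^2F$ is locally Lipschitz continuous.

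Put $X:=\{x\mid Dx\le d\}$ and $Y:=\{y\mid Ay\le b\}$. If $\Psi(x)\ne\emptyset$, let $\varphi(x)$ be the optimal value of the lower level problem, and let
\[
\Lambda(x):=\{z\ge0\mid A^\top z=-x,\ b^\top z=-\varphi(x)\}
\]
be its nonempty set of dual solutions. We use three classical facts.
\begin{itemize}
\item \emph{Complementary slackness.} If $y\in Y$, $z\ge0$ and $A^\top z=-x$, then $z^\top(b-Ay)=0$ if and only if $y\in\Psi(x)$ and $z\in\Lambda(x)$.
\item \emph{The Goldman--Tucker theorem} \cite{GT}. Some $z\in\Lambda(x)$ has $z_i>0$ if and only if $A_iy=b_i$ for all $y\in\Psi(x)$.
\item \emph{Hoffman's bound} \cite{H}. The distance from a point to the solution set of a solvable system of linear equations and inequalities is at most a constant times the residual. The constant depends only on the coefficient matrix.
\end{itemize}

\section{Single-level description of the feasible set}\label{cells}

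For $J\subseteq\{1,\dots,l\}$, let
\[
X_J:=X\cap\{-A_J^\top z\mid z\ge0\},\qquad Y_J:=\{y\in Y\mid A_Jy=b_J\}.
\]
By complementary slackness, $\Omega=\bigcup_J X_J\times Y_J$. We call these products the \emph{pieces} of $\Omega$. They are polyhedra, so $\Omega$ is closed, and near a point $\bar w$ it coincides with the union of the pieces containing $\bar w$. Through each $w=(x,y)\in\Omega$ pass two convex \emph{slices},
\[
\Omega_1(w):=\{(x',y)\mid (x',y)\in\Omega\}=X_I\times\{y\},\qquad \Omega_2(w):=\{x\}\times\Psi(x),
\]
where $I=\{i\mid A_iy=b_i\}$. Since the pieces are products, the slices suffice to test B-stationarity; compare \cite{DL}.

\begin{prop}\label{slices}
A point $\bar w\in\Omega$ is B-stationary if and only if $\nabla F(\bar w)^\top(w-\bar w)\ge0$ for all $w\in\Omega_1(\bar w)\cup\Omega_2(\bar w)$. If $F(w)=F_0(w)+\theta x^\top y$ with $F_0$ convex and $\theta\in\R$, then every B-stationary point is a local minimizer of \eqref{P}.
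\end{prop}
\begin{proof}
The condition is necessary because the slices are convex subsets of $\Omega$ containing $\bar w$. Conversely, let $w=(x,y)$ belong to a piece containing $\bar w=(\bar x,\bar y)$. This piece also contains $(x,\bar y)$ and $(\bar x,y)$, which therefore lie in the slices. Adding the inequalities for these two points gives $\nabla F(\bar w)^\top(w-\bar w)\ge0$, which proves sufficiency. Furthermore, $y$ and $\bar y$ both belong to $\Psi(x)\cap\Psi(\bar x)$, so $(x-\bar x)^\top(y-\bar y)=0$. For $F$ as in the last assertion, we obtain
\[
F(w)-F(\bar w)\ge\nabla F(\bar w)^\top(w-\bar w)+\theta(x-\bar x)^\top(y-\bar y)\ge0.\qedhere
\]
\end{proof}

The slices change discontinuously with $w$, so an algorithm has to anticipate those of its limit points. As $\Lambda(x)$ may be unbounded, we do not follow a particular multiplier. We use instead the vector
\[
\sigma(w):=\big(d-Dx,\ \zeta(x),\ b-Ay\big)\in\R_+^{m+2l},\qquad
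\zeta_i(x):=\max_{z\in\Lambda(x)}\min(1,z_i),
\]
which can be computed by $l+1$ linear programs.

\begin{lem}\label{lip}
The map $\sigma$ is Lipschitz continuous on $\Omega$, with some constant $\kappa>0$.
\end{lem}
\begin{proof}
The set $Y$ is the sum of a polytope and a cone. Hence $\varphi$, where finite, is the minimum of finitely many linear functions, and so is Lipschitz continuous. By Hoffman's bound, there is $c$ with $\dist(z,\Lambda(x'))\le c\|x-x'\|$ whenever $z\in\Lambda(x)$ and $\Psi(x')\neq\emptyset$. It follows that $|\zeta_i(x)-\zeta_i(x')|\le c\|x-x'\|$.
\end{proof}

For $w\in\Omega$ and $\rho\ge0$, the \emph{pattern} $\cP_\rho(w):=(K,J,I)$ consists of
\[
K:=\{i\mid (d-Dx)_i\le\rho\},\quad J:=\{i\mid\zeta_i(x)>\rho\},\quad I:=\{i\mid(b-Ay)_i\le\rho\}.
\]
Complementary slackness gives $J\subseteq I$. With a pattern $\cP=(K,J,I)$ we associate a possibly empty \emph{cell} and a subspace,
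\begin{align*}
C(\cP)&:=\{(x,y)\in X_J\times Y_I\mid D_Kx=d_K\}\subseteq\Omega,\\
L(\cP)&:=\{(\xi,\eta)\mid D_K\xi=0,\ \xi\in\range A_J^\top,\ A_I\eta=0\}.
\end{align*}
Since $J\subseteq I$, the space $L(\cP)$ is the product of two mutually orthogonal subspaces of $\R^n$. Thus $\dim L(\cP)\le n$, and $x^\top y$ is affine on every translate of $L(\cP)$. If $\cP=\cP_0(w)$, we write $C(w)$ and $L(w)$; then $w\in C(w)\subseteq w+L(w)$. In this case, averaging dual solutions produces an element of $\Lambda(x)$ with support $J$, and therefore $\Psi(x)=Y_J$.

Finally, let $\gamma(w)$ be the smallest of the number $1$ and the positive components of $\sigma(w)$, and define a set of at most $m+2l+1$ thresholds by
\[
\Theta(w):=\{\tfrac12\}\cup\{\tfrac12\sigma_i(w)\mid 0<\sigma_i(w)<1\}.
\]

\begin{lem}\label{ident}
Let $\bar w\in\Omega$, $\bar\cP:=\cP_0(\bar w)$ and $\gamma:=\gamma(\bar w)$.
\begin{enumerate}
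\item[(i)] If $w\in\Omega$, $\rho\le3\gamma/4$ and $\kappa\|w-\bar w\|\le\min(\rho,\gamma/8)$, then $\cP_\rho(w)=\bar\cP$.
\item[(ii)] For each $w\in\Omega$ close enough to $\bar w$, some $\rho\in\Theta(w)\cap[\gamma/4,3\gamma/4]$ satisfies $\cP_\rho(w)=\bar\cP$.
\item[(iii)] Each $v\in\bar w+L(\bar w)$ close enough to $\bar w$ belongs to $C(\bar w)$ and satisfies $\cP_\rho(v)=\bar\cP$ for all $\rho\in[0,3\gamma/4]$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), $\sigma_i(\bar w)=0$ implies $\sigma_i(w)\le\rho$, while $\sigma_i(\bar w)>0$ implies $\sigma_i(w)\ge7\gamma/8>\rho$.

For (ii), take $\rho=1/2$ if $\gamma=1$. Otherwise, take $\rho=\sigma_i(w)/2$ for an index with $\sigma_i(\bar w)=\gamma$. Then $\rho\to\gamma/2$ as $w\to\bar w$, and (i) applies.

For (iii), let $\bar\cP=(K,J,I)$ and $v=(x,y)$, and choose $\bar z\in\Lambda(\bar x)$ with support $J$. As $x-\bar x$ is a small element of $\range A_J^\top$, we have $x=-A^\top z$ for some $z\ge0$ with support exactly $J$. The inequalities of $X$ and $Y$ that are active at $\bar w$ stay active at $v$, and the others stay inactive. Hence $v\in C(\bar w)$, and $\cP_0(v)$ has the same sets $K$ and $I$. Complementary slackness gives $\Psi(x)=Y_J=\Psi(\bar x)$, so the set $J$ is also unchanged, by the Goldman--Tucker theorem. Thus $\sigma(v)$ and $\sigma(\bar w)$ vanish in the same components. The other components of $\sigma(v)$ exceed $3\gamma/4$ by Lemma \ref{lip}.
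\end{proof}

We call $\bar w\in\Omega$ \emph{stationary} if it is B-stationary and, in case $F\in C^2$, the matrix $\nabla^2F(\bar w)$ is also positive semidefinite on $L(\bar w)$. By Lemma \ref{ident}(iii), local minimizers are stationary, and $\nabla F(\bar w)$ is orthogonal to $L(\bar w)$ at every stationary point.

\section{Semismooth Newton method}\label{newton}

The method is built from two operations.

\emph{The Newton step $N(w,\rho)$.} Let $\cP=\cP_\rho(w)$ and $p=\proj_{C(\cP)}(w)$, and let the columns of $B$ be an orthonormal basis of $L(\cP)$. With any $H\in\partial\nabla F(p)$ and a fixed parameter $\mu\ge0$, put
\begin{equation}\label{step}
g:=B^\top\nabla F(p),\qquad M:=B^\top HB,\qquad \Delta:=-\big(M^2+\mu\|g\|^2\,\mathrm{Id}\big)^\dagger Mg.
\end{equation}
Set $N(w,\rho):=p+B\Delta$, which means $p$ if $L(\cP)=\{0\}$. This point does not depend on the choice of $B$. We say that the step \emph{fails} if $C(\cP)=\emptyset$ or $p+B\Delta\notin C(\cP)$.

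\emph{The safeguard $S(w)$.} For each $\rho\in\Theta(w)$ with $C(\cP_\rho(w))\ne\emptyset$, let $p$ be the projection of $w$ onto this cell. Form the following candidates $p+th_i$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that meets the stated requirement.
\begin{itemize}
\item For $i=1,2$, take $h_i:=\proj_{\Omega_i(p)}(p-\nabla F(p))-p$ and require $F(p+th_i)\le F(p)-\frac t2\|h_i\|^2$.
\item If $F\in C^2$ and the minimum of $h^\top\nabla^2F(p)h$ over the unit vectors of $L(p)$ is $-\omega<0$, take a minimizer $h_3$ with $\nabla F(p)^\top h_3\le0$. Require $p+th_3\in C(p)$ and $F(p+th_3)\le F(p)-\frac14\omega t^2$.
\end{itemize}
Then $S(w)$ is a candidate with the least value of $F$. The searches for $t$ are finite, by the projection inequality $\nabla F(p)^\top h_i\le-\|h_i\|^2$ for $i=1,2$, and by Taylor's theorem and Lemma \ref{ident}(iii) for $i=3$. All candidates are feasible. The threshold $\gamma(w)/2\in\Theta(w)$ yields $p=w$, so $F(S(w))\le F(w)$. By Proposition \ref{slices}, $p$ is stationary exactly if $h_1=h_2=0$ and there is no $h_3$.

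\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.}

\textbf{Step 0:} Choose $w^0\in\Omega$ and $\mu\ge0$, and set $k:=0$.

\textbf{Step 1:} If $w^k$ is stationary, return it. Otherwise set the \emph{record} $\hat w:=S(w^k)$.

\textbf{Step 2:} For each $\rho\in\Theta(w^k)$ in turn, perform the following \emph{run}. Set $v^0:=w^k$, and for $j=0,1,\dots$, with $\rho_j:=2^{-j}\rho$:
\begin{enumerate}
\item[(a)] Compute $v^{j+1}:=N(v^j,\rho_j)$. Abandon the run if the step fails or $\|v^{j+1}-v^j\|>\rho_j^2$.
\item[(b)] If $F(S(v^{j+1}))<F(\hat w)$, set $\hat w:=S(v^{j+1})$.
\item[(c)] If $v^{j+1}$ is stationary and $F(v^{j+1})\le F(\hat w)$, return $v^{j+1}$. If $F(v^{j+1})>F(\hat w)+\rho_j$, abandon the run.
\end{enumerate}

\textbf{Step 3:} Once all runs are abandoned, set $w^{k+1}:=\hat w$, increase $k$ by one and go to Step 1.
}}
\medskip

A starting point costs two linear programs: find $z\ge0$ with $x:=-A^\top z\in X$, and then $y\in\Psi(x)$. One pass through (a)--(c) requires $O(l(m+l))$ linear or convex quadratic programs, $O(m+l)$ eigenvalue problems and line searches, and the system \eqref{step}.

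If the algorithm does not stop, then either all runs are abandoned, or one run is infinite. The \emph{main sequence} is $(w^k)$ in the first case. In the second case it is $w^0,\dots,w^k,v^1,v^2,\dots$, with the $v^j$ taken from the infinite run. The first lemma for its analysis concerns the safeguard.

\begin{lem}\label{decrease}
If $\bar w\in\Omega$ is not stationary, there is $\varepsilon>0$ such that $F(S(w))\le F(\bar w)-\varepsilon$ for all $w\in\Omega$ close enough to $\bar w$.
\end{lem}
\begin{proof}
By Lemma \ref{ident}(ii), the safeguard uses the point $p=\proj_{C(\bar w)}(w)$, and $\|p-\bar w\|\le\|w-\bar w\|$. By Lemma \ref{ident}(iii), $\cP_0(p)=\cP_0(\bar w)=:(K,J,I)$. Since $F(p)\to F(\bar w)$ as $w\to\bar w$, it suffices to find a candidate that improves on $F(p)$ by a fixed positive amount.

The vectors $h_1$ and $h_2$ are computed by projections onto the fixed sets $X_I$ and $Y_J$. They therefore converge to the corresponding vectors at $\bar w$. If $\bar w$ is not B-stationary, one of these limits is nonzero by Proposition \ref{slices}. Let $\ell\ge1$ be a Lipschitz constant of $\nabla F$ on a ball containing all the segments $[p,p+h_i]$. Every $t\le1/\ell$ meets the requirement, so the decrease is at least $\|h_i\|^2/(4\ell)$.

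In the remaining case, $F\in C^2$ and the number $\omega$ at $p$ tends to its value $\bar\omega>0$ at $\bar w$. There is $t_0\in(0,1]$ such that, for $p$ near $\bar w$ and all $t\in[0,t_0]$, we have $p+th_3\in C(\bar w)=C(p)$ and $\|\nabla^2F(p+th_3)-\nabla^2F(p)\|\le\omega/2$. By Taylor's theorem, all these $t$ meet the requirement. The decrease is thus at least $\omega t_0^2/16$.
\end{proof}

Next, let $\bar w\in\Omega$, let $B$ be an orthonormal basis matrix of $L(\bar w)$, and put $f(u):=F(\bar w+Bu)$ and $g(u):=\nabla f(u)$. We consider three alternative assumptions.
\begin{enumerate}
\item[(R1)] $\nabla F$ is semismooth at $\bar w$, and $B^\top HB$ is nonsingular for all $H\in\partial\nabla F(\bar w)$.
\item[(R2)] $\mu>0$, $F$ has a Lipschitz continuous Hessian near $\bar w$, and there is $c_0$ such that $\dist(u,g^{-1}(0))\le c_0\|g(u)\|$ for all small $u$.
\item[(R3)] $\mu=0$, and $F$ is a polynomial of degree at most two.
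\end{enumerate}

\begin{lem}\label{local}
Let $\bar w$ be stationary and let one of (R1)--(R3) hold. There is $c>0$ with the following property. If $\|u^0\|$ is small enough and $u^{j+1}=u^j+\Delta^j$, where $\Delta^j$ is given by \eqref{step} at $p=\bar w+Bu^j$, then $(u^j)$ converges to a point $u^*$, and
\begin{equation}\label{geom}
\|u^j-u^*\|\le c\,4^{-j}\|u^0\|\quad(j\ge0),\qquad f(u^*)=f(0).
\end{equation}
Under (R1), the convergence is Q-superlinear, and Q-quadratic if $\nabla F$ is strongly semismooth at $\bar w$. Under (R2), it is Q-quadratic. Under (R3), $u^j=u^*$ for all $j\ge1$.
\end{lem}
\begin{proof}
Stationarity gives $g(0)=0$. Under (R1), the matrices $M$ have uniformly bounded inverses for small $u$, by upper semicontinuity. Hence $\Delta=-M^{-1}g(u)+O(\|u\|^3)$, and
\[
u+\Delta=M^{-1}\big(Mu-g(u)\big)+O(\|u\|^3).
\]
By \eqref{ss}, this is $o(\|u\|)$, and it is $O(\|u\|^2)$ in the strongly semismooth case. The claims follow with $u^*=0$.

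Under (R3), $f(u)=f(0)+\frac12u^\top Mu$, and $u^1$ is the orthogonal projection of $u^0$ onto $\ker M$. All claims follow.

Under (R2), we argue as in \cite{YF}. Let $Z:=g^{-1}(0)$, let $u$ be small, and let $e:=\dist(u,Z)=\|\tilde u-u\|$ with $\tilde u\in Z$. If $e=0$, then $\Delta=0$. Otherwise, $\Delta$ minimizes
\[
\|g(u)+M\Delta\|^2+\mu\|g(u)\|^2\|\Delta\|^2 .
\]
Inserting $\tilde u-u$ shows that the minimum is $O(e^4)$. Since $e\le c_0\|g(u)\|$, there are constants $c_1,c_2$ with
\[
\|\Delta\|\le c_1e,\qquad \dist(u+\Delta,Z)\le c_0\|g(u)+M\Delta\|+O(\|\Delta\|^2)\le c_2e^2.
\]
Put $e_j:=\dist(u^j,Z)$, so that $e_0\le\|u^0\|$. For small $u^0$, induction gives $\|u^j\|\le(1+\frac43c_1)\|u^0\|$ and $e_{j+1}\le c_2e_j^2\le e_j/4$. Hence $u^j\to u^*\in Z$, with $e_j\le\|u^j-u^*\|\le\frac43c_1e_j$. This proves the estimate in \eqref{geom} and the Q-quadratic rate.

It remains to show that $f(u^*)=f(0)$. Let $u,u'\in Z$ be small, with distance $e$. Then $|f(u)-f(u')|\le c_3e^2$ for a constant $c_3$. As $g$ has a Lipschitz continuous Jacobian, its value at the midpoint of $u$ and $u'$ is $O(e^2)$. By the error bound, some point of $Z$ lies within $e/10$ of the midpoint, and hence within $0.6e$ of both $u$ and $u'$. Starting from the pair $0,u^*$, we repeatedly insert such a point between any two neighbours. After $i$ rounds, we have a chain in $Z$ with $2^i$ links of length at most $0.6^i\|u^*\|$. All its points have norm at most $2.5\|u^*\|$, so the construction can be continued. Therefore $|f(u^*)-f(0)|\le c_3\,0.72^i\|u^*\|^2$ for all $i$, and the claim follows.
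\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $\nabla F$ be locally Lipschitz continuous, and let $w^0\in\Omega$ be arbitrary.
\begin{enumerate}
\item[(i)] Any point returned by Algorithm 1, and any accumulation point of its main sequence, is stationary for \eqref{P}, in particular B-stationary, and has objective value at most $F(w^0)$.
\item[(ii)] Suppose that (R1) or (R2) holds at an accumulation point $\bar w$ of the main sequence. Then only finitely many runs are abandoned, the whole main sequence converges Q-superlinearly to $\bar w$, and all but finitely many of its members have the pattern $\cP_0(\bar w)$. The convergence is Q-quadratic under (R2), and also under (R1) if $\nabla F$ is strongly semismooth at $\bar w$.
\item[(iii)] If the level set $\{w\in\Omega\mid F(w)\le F(w^0)\}$ is bounded, the algorithm stops or its main sequence has an accumulation point. If (R3) holds as well, the algorithm stops after finitely many steps.
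\end{enumerate}
\end{thm}
\begin{proof}
The value $F(\hat w)$ never increases and is at most $F(w^0)$. This proves (i) for returned points. Suppose that the algorithm does not stop. Let $F^*$ be the infimum of all record values, and let $\bar w\in\Omega$ be an accumulation point of the main sequence.

For (i), assume first that all runs are abandoned. Then $F(w^k)\downarrow F^*=F(\bar w)$, and $F(S(w^k))\ge F^*$ for all $k$. By Lemma \ref{decrease}, $\bar w$ is stationary. If a run is infinite, the test in (a) shows that it converges, necessarily to $\bar w$, and that
\begin{equation}\label{tail}
\|v^j-\bar w\|\le\sum_{i\ge j}\rho_i^2=\tfrac43\rho_j^2.
\end{equation}
By (b) and (c),
\begin{equation}\label{record}
F(v^{j+1})\le F(\hat w)+\rho_j\le F(S(v^{j+1}))+\rho_j.
\end{equation}
Hence $F(\bar w)\le F^*\le\liminf_jF(S(v^j))$, and Lemma \ref{decrease} applies again.

For (ii), we allow any of (R1)--(R3), and put $\gamma:=\gamma(\bar w)$. Assume, for a contradiction, that all runs are abandoned. Then $F(\bar w)=F^*\le F(\hat w)$ at all times. Take $k$ such that $\delta:=\|w^k-\bar w\|$ is small, and consider the run from $w^k$ with the threshold $\rho\in[\gamma/4,3\gamma/4]$ of Lemma \ref{ident}(ii). Its first step projects $w^k$ onto $C(\bar w)$. This gives a point $p=\bar w+Bu^0$ with $\|u^0\|\le\delta$ and $\|p-w^k\|\le\delta$.

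By \eqref{geom}, every sequence in Lemma \ref{local} that starts at $u^0$ satisfies $\|u^j\|\le(2c+1)\delta$. For small $\delta$, Lemma \ref{ident}(iii) therefore applies to all points $\bar w+Bu^j$. By induction, as long as the run lasts, it uses the pattern $\cP_0(\bar w)$, no step fails, and $v^j=\bar w+Bu^j$ for $j\ge1$, where $(u^j)$ is such a sequence. With a Lipschitz constant $\ell$ of $F$ near $\bar w$, \eqref{geom} now yields
\begin{align*}
\|v^{j+1}-v^j\|&\le(2c+1)\,4^{-j}\delta\le\rho_j^2,\\
F(v^{j+1})&\le f(u^*)+\ell c\,4^{-j}\delta\le F(\bar w)+\rho_j\le F(\hat w)+\rho_j,
\end{align*}
provided that $(2c+1)\delta\le\gamma^2/16$ and $\ell c\delta\le\gamma/4$. So this run is never abandoned, a contradiction.

Consequently, some run is infinite, and only finitely many precede it. By \eqref{tail}, $\|v^j-\bar w\|=o(\rho_j)$. Lemma \ref{ident}(i) gives $\cP_{\rho_j}(v^j)=\cP_0(\bar w)$, and thus $v^{j+1}\in C(\bar w)$, for all large $j$. From then on, the projections have no effect, and the run is an iteration as in Lemma \ref{local}. Applying that lemma from a sufficiently late index gives the rates. Lemma \ref{ident}(iii) gives $\cP_0(v^j)=\cP_0(\bar w)$ for large $j$.

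For (iii), note that the points $w^k$ lie in the level set and that an infinite run converges. This proves the first claim. If (R3) holds and the algorithm does not stop, the preceding argument yields an infinite run with $v^j=\bar w$ for all large $j$. The point $\bar w$ is stationary by (i), and $F(\bar w)\le F^*\le F(\hat w)$ by \eqref{record}. It would therefore be returned in (c), a contradiction.
\end{proof}

We next give two situations in which no assumption at the unknown limit has to be checked. The second uses Sard's theorem in the manner of \cite{SR}. The constraints are not perturbed and may be arbitrarily degenerate.

\begin{cor}\label{generic}
The following statements hold for every starting point with a bounded level set.
\begin{enumerate}
\item[(i)] Let $\mu>0$ and $F(w)=\psi(Ew)+a^\top w+\theta x^\top y$, where $E$ is any matrix and $\psi$ has a positive definite, locally Lipschitz continuous Hessian. Then Algorithm 1 stops at, or converges Q-quadratically to, a local minimizer of \eqref{P}.
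\item[(ii)] Let $F(w)=F_0(w)+a^\top w$ with $F_0\in C^2$. For all $a\in\R^{2n}$ outside a null set that does not depend on the starting point, Algorithm 1 stops at, or converges Q-superlinearly to, a strict local minimizer of \eqref{P}. The rate is Q-quadratic if $\nabla^2F_0$ is locally Lipschitz continuous.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), let $\bar w$ be stationary. It is a local minimizer by Proposition \ref{slices}. Since $x^\top y$ is affine on $\bar w+L(\bar w)$ and $g(0)=0$, we have
\[
g(u)=(EB)^\top\big(\nabla\psi(E\bar w+EBu)-\nabla\psi(E\bar w)\big).
\]
Thus $g$ vanishes on $\ker EB$. If $u'$ is the component of a small $u$ orthogonal to $\ker EB$, local strong convexity of $\psi$ gives $g(u)^\top u'\ge c\|u'\|^2$ with a constant $c>0$. Hence (R2) holds, and Theorem \ref{main} applies.

For (ii), note that only finitely many affine spaces $w+L(w)$, $w\in\Omega$, occur, because the pattern $\cP_0(w)$ determines this space. Parametrize each of them as $w_0+Bu$, $u\in\R^q$. Let $\mathcal H$ be a finite set containing generators of all tangent cones of all pieces. We exclude every $a$ for which, for one of these spaces,
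\begin{itemize}
\item $-B^\top a$ is a critical value of $u\mapsto B^\top\nabla F_0(w_0+Bu)$, or
\item $-(B,h)^\top a$ is a value of $u\mapsto(B,h)^\top\nabla F_0(w_0+Bu)$ for some $h\in\mathcal H\setminus\range B$.
\end{itemize}
The critical values of a $C^1$ map $\R^q\to\R^q$ form a null set, and so does the range of a $C^1$ map $\R^q\to\R^{q+1}$. As $B$ and $(B,h)$ have full column rank, the excluded set is null.

For any other $a$, let $\bar w$ be stationary. By the first exclusion, $B^\top\nabla^2F(\bar w)B$ is nonsingular. Hence (R1) holds, and this matrix is positive definite. Consider a piece containing $\bar w$. Every generator $h\in\mathcal H$ of its tangent cone satisfies $\nabla F(\bar w)^\top h\ge0$, and by the second exclusion equality forces $h\in L(\bar w)$. The critical cone of the piece is therefore contained in $L(\bar w)$, and the second-order sufficient condition holds on the piece. So $\bar w$ is a strict local minimizer on each such piece, and hence on $\Omega$.
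\end{proof}

We now compare (R1) with the assumption in \cite{MRZ}. The penalized problem considered there is
\begin{equation}\label{Q}
\begin{aligned}
\min_{x,y,z,r,s}\quad&F(x,y)+\alpha\big(r^\top z+s^\top(b-Ay)\big)\\
\text{s.t.}\quad&Dx\le d,\quad Ay\le b,\quad A^\top z+x=0,\quad r+s=\mathbf 1,\quad z,r,s\ge0.
\end{aligned}
\end{equation}
The equation $\Phi^{\alpha,t}=0$ is its KKT system, in which the conditions on an inequality $h\le0$ and its multiplier $\lambda$ are written as $\lambda-\max(0,\lambda+th)=0$ with $t>0$.

\begin{prop}\label{compare}
Let $\bar w\in\Omega$, $\bar z\in\Lambda(\bar x)$ and $\cP_0(\bar w)=(K,J,I)$.
\begin{enumerate}
\item[(i)] If $\bar w$ is B-stationary, then $(\bar w,\bar z)$ extends to a zero of $\Phi^{\alpha,t}$ for all large $\alpha$.
\item[(ii)] Let $\nabla F$ be semismooth, and let $(\bar w,\bar z)$ extend to a zero $\bar u$ at which all elements of $\partial\Phi^{\alpha,t}(\bar u)$ are nonsingular. Then $A_I$ has full row rank, $\bar z+b-A\bar y>0$, and (R1) holds at $\bar w$.
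\end{enumerate}
\end{prop}
\begin{proof}
For (i), let $s$ be the indicator vector of the support of $\bar z$, let $r:=\mathbf 1-s$, and put $\pi(y,z):=r^\top z+s^\top(b-Ay)$. The constraints of \eqref{Q} on $(x,y,z)$, together with $\pi\le0$, define a polyhedron whose projection lies in $\Omega$. Hence $(\bar w,\bar z)$ is a KKT point of $F$ on this polyhedron. Let $\bar\alpha$ be the multiplier of $\pi\le0$. The penalty term of \eqref{Q} attains its minimum $0$ at $(\bar w,\bar z,r,s)$, so this is a KKT point of \eqref{Q} for all $\alpha\ge\bar\alpha$.

For (ii), the multipliers of $r\ge0$ and $s\ge0$ are $\alpha\bar z+\lambda$ and $\alpha(b-A\bar y)+\lambda$, where $\lambda$ is that of $r+s=\mathbf1$. Their componentwise minimum vanishes, and so does $\min(\bar z,b-A\bar y)$. Hence $\lambda=0$. Let $G$ be the Jacobian of the following constraints of \eqref{Q}: the equations, all active inequalities on $x,y,z$, and those inequalities on $r,s$ that have positive multipliers. For $H\in\partial\nabla F(\bar w)$, let $\tilde H$ be the Hessian of the objective function of \eqref{Q}, with $H$ in place of $\nabla^2F$.

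By perturbing the multipliers, we can give each vanishing argument of a maximum in $\Phi^{\alpha,t}$ either sign, however $w$ approaches $\bar w$. Taking limits, and then convex combinations in $H$, we find an element of $\partial\Phi^{\alpha,t}(\bar u)$ that reduces to
\[
\begin{pmatrix}\tilde H&G^\top\\ G&0\end{pmatrix}
\]
after scaling rows and eliminating the other multipliers. This matrix is thus nonsingular. Therefore $G$, and with it $A_I$, has full row rank, and no nonzero vector of $\ker G$ is $\tilde H$-orthogonal to all of $\ker G$.

Suppose that $\bar z_i=(b-A\bar y)_i=0$. The direction with $\delta r_i=1$, $\delta s_i=-1$ and all other entries zero lies in $\ker G$. Its $\tilde H$-product with any $(\delta x,\delta y,\delta z,\delta r,\delta s)\in\ker G$ is $\alpha(\delta z_i+A_i\delta y)=0$, a contradiction. Hence $\bar z+b-A\bar y>0$, and $J=I$ is the support of $\bar z$. It follows that $\delta r=\delta s=0$ on $\ker G$, and that $\ker G$ projects onto $L(\bar w)$. On $\ker G$, the form $\tilde H$ equals the form $H$ applied to these projections. So $B^\top HB$ is nonsingular.
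\end{proof}

The following example shows that (R1) is strictly weaker. It satisfies neither strict complementarity nor a growth condition of any finite order.

\begin{exa}\label{flat}
Let $X=\R^2$ and $Y=\R^2_+$, so that $\Omega=\{(x,y)\ge0\mid x^\top y=0\}$. With $\chi(t):=e^{-1/t^2}$ and $\chi(0):=0$, let
\[
F(x,y):=\cosh(x_1-1-y_2)+y_1+\chi(x_2)+\chi(y_2).
\]
Varying one coordinate at a time shows that a B-stationary point must satisfy $y_1=0$, $x_2=0$, $x_1=1+y_2$ and finally $y_2=0$. So the global minimizer $\bar w=(1,0,0,0)$ is the only one. Since $\bar x_2=\bar y_2=0$, Proposition \ref{compare}(ii) rules out the assumption of \cite{MRZ} for all $\alpha$ and $t$. At the feasible points $(1+\tau,0,0,\tau)$, both $F-F(\bar w)$ and $\nabla F-\nabla F(\bar w)$ vanish faster than any power of $\tau\downarrow0$. Hence second-order sufficient conditions fail, and so does every H\"older error bound in terms of the KKT residual.

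However, $L(\bar w)$ is the $x_1$-axis and $B^\top\nabla^2F(\bar w)B=1$. If $F(w^0)<2$, the level set is bounded, and Algorithm 1 stops at $\bar w$ or converges to it Q-quadratically.
\end{exa}

\begin{rem}\label{others}
Applied to the KKT reformulation of \eqref{P}, the assumptions for nonlinear objective functions in \cite{IS,HMW,N} make $\Lambda(\bar x)$ a singleton. They also require positive curvature in all directions along which every active constraint stays active. Thus $\nabla^2F(\bar w)$ is positive definite on $L(\bar w)$, and (R1) holds. The weaker constraint qualification in \cite{HMW} concerns quadratic objective functions, which Theorem \ref{main}(iii) covers. The error bound of \cite{GLY} fails in Example \ref{flat}; we do not claim that it implies (R2).
\end{rem}

\begin{rem}
Zeros of $\Phi^{\alpha,t}$ can be infeasible however large $\alpha$ is. Take $X=[\frac14,1]$, $A=(1,-1)^\top$, $b=(1,0)^\top$ and $F=x-y$. Then $x=\frac14$, $y=1$, $z=(0,\frac14)$, $r=\mathbf1$, $s=0$ is a KKT point of \eqref{Q} for all $\alpha>0$, although $\Psi(\frac14)=\{0\}$.
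\end{rem}

\section{Application to the toll-setting problem}\label{toll}

Consider a directed network with links $a\in\cA$ and fixed costs $c_a\ge0$, in which every cycle has positive cost. The leader sets tolls $T_a\ge l_a\ge0$ on the links in $\cA_1\subseteq\cA$, and $T_a:=0$ elsewhere. Each origin-destination pair $k$ sends a flow $y^k$, whose value is a given positive demand, along routes that are shortest for the lengths $c+T$. As usual \cite{LMS}, every pair is assumed to have a toll-free route. The leader maximizes the revenue $\sum_{k,a}T_ay_a^k$. With $x_a^k:=c_a+T_a$, this is problem \eqref{P} for
\[
F(x,y)=\sum_{k,a}c_ay_a^k-x^\top y .
\]
This function is affine on each slice. By Proposition \ref{slices}, a feasible pair $(T,y)$ is therefore locally optimal if and only if
\begin{enumerate}
\item[(L1)] $y$ maximizes the revenue among the flows that are optimal for $T$, and
\item[(L2)] $T$ maximizes the revenue over the polyhedron $\cT(y)$ of admissible tolls for which $y$ is optimal.
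\end{enumerate}
The linear program in (L2) is the inverse problem familiar from \cite{LMS,BLMS}.

\begin{thm}\label{tollfinite}
Let $(T^0,y^0)$ be feasible. Add the bounds $T_a\le\bar T$, where $\bar T$ exceeds all $T_a^0$ and $\sum_ac_a$. Then Algorithm 1 with $\mu=0$, started at $(T^0,y^0)$, stops after finitely many steps. It returns a locally optimal solution of the toll-setting problem without the added bounds, whose revenue is at least that of $(T^0,y^0)$.
\end{thm}
\begin{proof}
Optimal flows contain no cycles, so $\Omega$ is bounded once the bounds are added. By Theorem \ref{main} and Proposition \ref{slices}, the algorithm stops at a local solution $(T,y)$ of the bounded problem with the stated revenue. Let $(T',y')$ be a nearby feasible point of the original problem, and truncate $T'$ at $\bar T$. A link with toll at least $\bar T$ lies on no shortest route. The truncation therefore preserves feasibility and revenue, and it does not increase the distance to $T$. Hence $(T',y')$ is no better than $(T,y)$.
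\end{proof}

Can this be done in polynomial time? Let \textsc{LocalToll} be the following problem: given a network as above with rational data and admissible tolls $T^0$, find a locally optimal pair $(T,y)$ whose revenue is at least the largest revenue $R(T^0)$ attainable with $T^0$. The comparison with $T^0$ is needed because prohibitively high tolls are locally optimal, with revenue zero.

Global toll optimization is strongly NP-hard \cite{RSM}, while local solutions of linear bilevel programs with one upper level variable can be found in polynomial time \cite{SC}. Neither result settles our question. Recall that PLS \cite{JPY} is the class of local search problems for which a first solution, feasibility, the integer objective value, and a better neighbour (if there is one) can be computed in polynomial time.

\begin{thm}\label{pls}
\textsc{LocalToll} is PLS-complete. It is PLS-hard already for acyclic networks with $l_a=0$ for all $a$.
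\end{thm}
\begin{proof}
For membership, consider flows $y$ with one simple route per pair and $\cT(y)\ne\emptyset$. The value of $y$ is the optimal value in (L2). It is finite because toll-free routes exist, and it is computed by a linear program of polynomial size, using node potentials. The feasible solutions are the flows of value at least $R(T^0)$. For given $T$, a flow satisfying (L1) is found by shortest path computations in which ties are broken by least fixed cost. Applied to $T^0$, this gives a first solution. Given $y$, compute $T$ satisfying (L2), and then $y'$ satisfying (L1) for this $T$. If $y'$ earns more at $T$ than $y$, it is a better neighbour. Otherwise $(T,y)$ is locally optimal. The values are rationals of polynomial size, so scaling and rounding turns them into integers with the same order.

We prove hardness in four steps.

\emph{Step 1: a polytope.} Take any instance of a problem in PLS, written as a maximization problem with nonnegative values. Encode each solution together with its value, placed in the most significant bits. For $p\in\R^\nu$, put $[p]:=\sum_i2^{i-1}p_i$. We obtain a set $V\subseteq\{0,1\}^\nu$, an element $v^0\in V$ and a map $G:V\to V$ such that $G(v)=v$ or $[G(v)]>[v]$ for each $v\in V$. Membership in $V$ and the map $G$ are computed by Boolean circuits of polynomial size. The task is to find a fixed point of $G$.

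As in \cite{V}, give each gate a variable in $[0,1]$. Describe a NOT gate by $o=1-i$, and an AND gate by $o\le i_1$, $o\le i_2$, $o\ge i_1+i_2-1$. On binary inputs, these constraints force the correct outputs. Let $Q$ be the polytope of all $(p,q)\in[0,1]^{2\nu}$ for which the three systems expressing $p\in V$, $q\in V$ and $q=G(p)$ are solvable. Define
\[
P:=\operatorname{conv}\big(\{(p,q,[q])\mid(p,q)\in Q\}\cup\{(q,p,[q])\mid(p,q)\in Q\}\big),
\]
with points denoted by $(p^1,p^2,\tau)$. This set is symmetric in $p^1$ and $p^2$.

Let $(v,q,\tau)\in P$ with $v$ binary. Since $v$ is a vertex of the cube, this point is a convex combination of points with first block $v$ from the two sets above. Either kind forces $v\in V$. In the first set, the only such point is $(v,G(v),[G(v)])$. In the second, they have the form $(v,p,[v])$ with $(p,v)\in Q$. Consequently,
\begin{enumerate}
\item[(P1)] $v\in V$ and $(v,G(v),[G(v)])\in P$;
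\item[(P2)] if $\tau\ge[G(v)]>[v]$, then $q=G(v)$;
\item[(P3)] if $q=v$, then $(v,v)\in Q$, so $G(v)=v$.
\end{enumerate}

\emph{Step 2: a normal form.} Put $\Gamma:=2^{\nu+1}$ and introduce the variables
\[
\xi_{hi\beta}:=\Gamma+\beta2^{i-1}+|p_i^h-\beta|\qquad(h=1,2;\ i=1,\dots,\nu;\ \beta=0,1),
\]
which are affine functions on $P$. By Balas' formulation of the convex hull of two polytopes \cite{B}, the set $P$, with these variables appended, is a projection of the solution set of an integer linear system of polynomial size in bounded nonnegative variables.

We transform this system as follows. Slack variables turn inequalities into equations. The equations $\xi'=\xi$ and $\xi''=\xi+\xi'$ double a variable, so binary expansion reduces all coefficients to $0,\pm1$. Each term $-\xi$ is replaced by $\xi^--U_0$, where $\xi^-\ge0$ is a new variable with $\xi+\xi^-=U_0$, and $U_0$ is a positive integer bound on all variables. Finally, a variable fixed at $1$ is added to any equation with right-hand side zero. The result is a system
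\begin{equation}\label{normal}
E\xi=u,\qquad\xi\ge0
\end{equation}
of polynomial size, where $E$ is a $0/1$ matrix without zero columns and $u$ is a positive integer vector. Its variables include $p^1,p^2,\tau$ and the $\xi_{hi\beta}$, and they are all bounded by $U:=\max_ju_j$.

\emph{Step 3: the network.} All fixed costs are zero unless stated otherwise. Using toll-free connecting links, we arrange that each tolled link is the only link leaving its tail and the only link entering its head. We begin with the following disjoint gadgets, whose tolled links are labelled by variables of \eqref{normal}.
\begin{itemize}
\item The \emph{main gadget} consists of two chains $h=1,2$ with a common start and a common end. Each chain has $\nu$ stages, and stage $i$ offers three alternatives. One is a toll-free link of cost $\Gamma+2^{i-1}$. For $\beta=0,1$, alternative $\beta$ is a toll-free link of cost $(1-\beta)2^{i-1}$ followed by a tolled link labelled $\xi_{hi\beta}$.
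\item The \emph{objective gadget} is one tolled link labelled $\tau$.
\item For each row $j$ of $E$, a \emph{row gadget} is a path with one tolled link for each variable occurring in that row.
\end{itemize}
No label occurs twice in the same gadget. For each variable $\xi_i$, we add one more tolled link $a_i$, and we join the head of every link labelled $\xi_i$ to the tail of $a_i$.

The \emph{main pair} has demand $1$ and travels from the start to the end of the main gadget. Every other pair is specified by a path and a \emph{budget}. It has a new origin joined to the start of the path, a new destination joined from its end, and a direct toll-free link whose cost is the budget. The \emph{objective pair} has the objective gadget as its path, budget $2^\nu$ and demand $1$. The remaining pairs are called \emph{heavy} and have demand $W:=(\nu+1)\Gamma\,|\cA_1|!$. There is one for each row gadget $j$, with budget $u_j$. There is also one for each link $a$ with a label $\xi_i$; its path consists of $a$, the connecting link and $a_i$, and its budget is $U$.

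The network is acyclic and has polynomial encoding length. No route passes from one gadget to another, and the links $a_i$ lead only to destinations. Hence each pair other than the main pair has exactly two routes, its path and its direct link. No pair pays more per unit than the length of its toll-free route, so the main and objective pairs together always pay less than $(\nu+1)\Gamma$.

Call $T\ge0$ \emph{consistent} if the toll on the path of each heavy pair equals its budget. This holds exactly if, for a solution $\xi$ of \eqref{normal}, all links labelled $\xi_i$ carry the toll $\xi_i$ and $T_{a_i}=U-\xi_i$. For consistent tolls, the objective pair uses its path and pays $\tau\le2^\nu-1$. Alternative $\beta$ in stage $i$ of chain $h$ has length $\Gamma+2^{i-1}+|p_i^h-\beta|$, so the toll-free routes of both chains are shortest. Let $(h,v)$ be the route that takes the alternatives $v_1,\dots,v_\nu$ in chain $h$. It is shortest if and only if $p^h=v$, and then it pays $\nu\Gamma+[v]$. Any other shortest route of the main pair pays at most
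\begin{equation}\label{cheap}
(\nu-1)\Gamma+2^\nu-1<\nu\Gamma-\tau .
\end{equation}
Let $T^0$ be consistent tolls for the point $(v^0,G(v^0),[G(v^0)])\in P$, found by linear programming. If $\Sigma$ denotes the sum of the budgets of the heavy pairs, then $R(T^0)\ge W\Sigma+\nu\Gamma$.

\emph{Step 4: decoding.} Let $(T,y)$ be locally optimal with revenue at least $R(T^0)$, and decompose $y$ into routes. If the toll on the path of a heavy pair exceeded its budget, the revenue would be less than $W(\Sigma-1)+(\nu+1)\Gamma\le W\Sigma$. So all these paths are shortest, and by (L1) they carry the full demands.

Every tolled link lies on such a path, so $\cT(y)$ is a polytope. It is defined by nonnegativity and by comparisons of routes, which have coefficients $0,\pm1$ and integer right-hand sides. On $\cT(y)$, let $\delta\ge0$ be $\Sigma$ minus the sum of the path tolls of the heavy pairs. At a vertex that is optimal in (L2), the revenue is at least $W\Sigma$. Hence $W\delta<(\nu+1)\Gamma$ there, that is, $\delta<1/|\cA_1|!$. By Cramer's rule, $\delta$ is a fraction with denominator at most $|\cA_1|!$, so $\delta=0$. By (L2), $T$ is a convex combination of such vertices. Thus $T$ is consistent and determines a point $(p^1,p^2,\tau)\in P$.

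By (L1), all routes used by the main pair pay the same amount, and the revenue bound shows that it is at least $\nu\Gamma-\tau$. By \eqref{cheap}, these routes have the form $(h,p^h)$ with $p^h$ binary. By symmetry, assume that $(1,v)$ is used. Then $v\in V$ by (P1), and we claim that $G(v)=v$.

If $(2,p^2)$ is used as well, then $[p^2]=[v]$, so $p^2=v$ and (P3) applies. Otherwise, the consistent tolls for the point $(v,G(v),[G(v)])$ belong to $\cT(y)$, and (L2) gives $\tau\ge[G(v)]$. If $G(v)\ne v$, then $p^2=G(v)$ by (P2). The route $(2,G(v))$ is then shortest and pays more than $(1,v)$, contrary to (L1). So $v$, which can be read off from $y$, is a fixed point of $G$.
\end{proof}

\begin{rem}
The large fixed costs in this reduction are essential, unless all of PLS is solvable in polynomial time. In the local search from the membership proof, let a pair change its route only if it then pays strictly more. The old and the new route have the same length, so the fixed cost of the route strictly decreases. For integer costs, there are therefore at most $\sum_ac_a$ changes per pair, and \textsc{LocalToll} is solvable in pseudopolynomial time.
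\end{rem}

\end{document}
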